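# Short Proofs of Nonconvergence for Signum and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

We give shorter proofs of the two theorems of Yu et al. (2026) on the failure of sign descent with momentum. The first theorem says that projected Signum has linear regret for all stepsize and momentum schedules. We prove it with a fixed point: started at a suitable corner of a triangle, the method never moves. The same idea works on every compact convex domain other than a box. The second theorem says that a conditionally unbiased oracle can stop all progress of unconstrained Signum. We prove it by removing the averaging from the momentum: one coin flip per step makes the buffer either keep its value or become a fresh sample. The buffer then takes only three values, and no recursion has to be solved. Both theorems are obtained at full strength, and the second extends to time-varying momentum with no extra work.

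**Keywords:** SignSGD, Signum, Muon, momentum, counterexamples, nonsmooth optimization

## 1. Introduction

SignSGD and its momentum variant Signum (Bernstein et al., 2018) keep only the signs of a gradient estimate. Muon (Jordan et al., 2024) is a matrix analogue, and it coincides with Signum on diagonal problems (Parshakova et al., 2026). Discarding magnitudes can destroy convergence. Karimireddy et al. (2019) gave convex examples in which SignSGD moves only along $(1,-1)$, although progress requires motion along $(1,1)$.

Several recent papers show that fixed momentum does not remove this defect. Parshakova et al. (2026) and Lai et al. (2026) construct deterministic counterexamples whose objectives depend on the momentum coefficient. Heilman and Mohanty (2026) obtain linear regret on an interval, using periodic losses and a class of vanishing stepsizes. The closest work is that of Yu et al. (2026), who prove two theorems. Their Theorem 2 gives linear regret on one repeated loss for arbitrary stepsize and momentum schedules. Their Theorem 9, the *stochastic shield*, gives an unbiased oracle that blocks progress for any fixed momentum coefficient. The original proofs, which are the only ones we know, pass to rotated coordinates and follow the two components over time. This suggests the following question.

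*Can these failures be proved without analyzing a trajectory?*

Signum on a closed convex set $\mathcal X\subseteq\mathbb R^d$ is the iteration

$$m_{t+1}=\beta_t m_t+(1-\beta_t)g_t,\qquad x_{t+1}=\Pi_{\mathcal X}\big(x_t-\eta_t\operatorname{sign}(m_{t+1})\big),\qquad m_0=0. \tag{1}$$

Here $\Pi_{\mathcal X}$ is the Euclidean projection, and the sign acts on each coordinate, with $\operatorname{sign}(0)=0$. In online convex optimization (OCO), $g_t$ is a subgradient of the loss $\ell_t$ at $x_t$, and performance is measured by

$$\operatorname{Regret}_T=\sum_{t<T}\ell_t(x_t)-\min_{x\in\mathcal X}\sum_{t<T}\ell_t(x).$$

In the stochastic model, $\mathcal X=\mathbb R^d$ and there is one objective $f$. An oracle is *conditionally unbiased* if $\mathbb E[g_t\mid\mathcal F_t]\in\partial f(x_t)$, where $\mathcal F_t$ records the randomness before step $t$. Stationarity is measured by the Goldstein gap

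$$G_\delta(x)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup\nolimits_{\|y-x\|_\infty\le\delta}\partial f(y)\Big).$$

Table 1 lists what the new proofs remove. They appear in full at the start of Appendices A and B, and neither uses a lemma or a cited result. The remaining statements are supplements and are not needed for the two theorems.

**Table 1:** Ingredients of the original and the present proofs.

| Result | Yu et al. (2026) | This paper |
|---|---|---|
| Constrained failure (Theorem 1) | Rotated coordinates, a formula for the projection, an invariant for one coordinate, bounds on the other | One fixed point, checked by expanding a square |
| Stochastic shield (Theorem 4) | Two momentum recursions, a geometric transient, a special first step, a tuned asymmetric noise law | One keep-or-replace rule, a three-point set of momenta |

## 2. Constrained Problems

Projection cancels any step along an outward normal of the domain. It therefore suffices to find a suboptimal point at which the signed step is an outward normal.

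**Theorem 1 (Constrained OCO failure)** *Let $a>1$, and take*

$$\mathcal X=\{(u,v):0\le v\le u\le 2\},\qquad \ell_t(u,v)=u-av,\qquad x_0=(0,0).$$

*For all schedules $\eta_t\ge0$ and $\beta_t\in[0,1]$, Signum satisfies $x_t=x_0$ at every step, and*

$$\operatorname{Regret}_T\ge 2(a-1)T.$$

The triangle is compact, convex and full-dimensional, so this proves Theorem 2 of Yu et al. (2026), with the same loss and the same constant. The proof is in Appendix A.

We keep their observation that momentum only rescales a constant gradient, which Smirnova and Kravatskiy (2026) also use. The risk of stalling when a step is chosen in one geometry and projected in another is familiar from two-metric projection methods (Gafni and Bertsekas, 1984). For Signum, the fixed point also shows that the particular shape of the domain hardly matters.

**Proposition 2 (Every domain except a box)** *Let $\mathcal X\subset\mathbb R^d$ be nonempty, compact and convex, and suppose that it is not a product of intervals. There are a repeated linear loss, a point $x_0\in\mathcal X$ and a constant $\gamma>0$ such that $\operatorname{Regret}_T\ge\gamma T$ for all schedules $\eta_t\ge0$ and $\beta_t\in[0,1]$.*

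The exception is necessary. On a box, if $\beta_0<1$ and $\sum_t\eta_t=\infty$, every coordinate that enters the loss moves monotonically to its optimal endpoint and reaches it in finite time.

By Muon we mean (1) for matrices, with Frobenius projection and with the sign replaced by the polar factor. The polar factor of a matrix with reduced singular value decomposition $U\Sigma V^\top$ is $UV^\top$, and that of the zero matrix is zero.

**Corollary 3 (Constrained Muon)** *Theorem 1 holds for Muon when $(u,v)$ is identified with $\operatorname{Diag}(u,v,0,\dots,0)$.*

## 3. Unconstrained Stochastic Momentum

Now let $\mathcal X=\mathbb R^2$. As in Yu et al. (2026), set

$$e=(1,1),\qquad h=(1,-1),\qquad f(x)=c\,|\langle e,x\rangle-P|,\qquad 0<c<b. \tag{2}$$

Without momentum, failure is immediate. On the side $\langle e,x\rangle<P$, the samples $z_t=-ce\pm bh$ with a fair sign are unbiased, and their signs $\pm h$ are orthogonal to $e$. This is the mechanism of Karimireddy et al. (2019, Counterexample 3). The difficulty with momentum is that averages of these samples can have the useful sign $-e$.

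We prevent the averaging. Draw an independent coin $I_t\in\{0,1\}$ with mean $1-\beta_t$, and return

$$g_t=m_t+\frac{I_t}{1-\beta_t}\,(z_t-m_t). \tag{3}$$

Then $g_t$ has the same conditional mean as $z_t$, while $m_{t+1}$ equals either $m_t$ or $z_t$.

**Theorem 4 (Stochastic shield)** *Take any schedules $\eta_t\ge0$ and $\beta_t\in[0,1)$, any $0<c<b$, and any $P$ and $x_0$ with $\langle e,x_0\rangle<P$. There is a conditionally unbiased oracle for (2) such that, on every sample path and for every $t\geq 0$,*

$$\langle e,x_t\rangle=\langle e,x_0\rangle,\qquad \|x_t-x_0\|_2\le\sqrt2\sum_{i<t}\eta_i,\qquad \|g_t\|_2\le\frac{1+\beta_t}{1-\beta_t}\sqrt{2(b^2+c^2)}.$$

*Moreover, $G_\delta(x_t)=\sqrt2\,c$ whenever $P-\langle e,x_0\rangle>2\delta$.*

For $\beta_t\equiv\beta$, the third bound controls every moment of the oracle uniformly in time. The theorem therefore contains all conclusions of Theorem 9 of Yu et al. (2026). The proof is in Appendix B.

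**Remark 5** Formula (3) is a standard control-variate estimator, of the kind used in SEGA (Hanzely et al., 2018, Eq. (6)). Here we match its sampling probability to $1-\beta_t$, so that it cancels the momentum average. For fixed $\beta$, once $m_t\neq0$, its conditional law is the two-point law of Yu et al. (2026), so (3) also explains their constants. The two momentum processes differ because of how they start. Theirs takes a special first step and carries the component $-c(1-\beta^t)e$ thereafter. Ours waits at zero until the first successful coin and then equals $-ce\pm bh$ exactly.

Both oracles become noisier as $\beta\uparrow1$. For fixed $b$ and $c$, the order of this growth cannot be improved.

**Proposition 6 (Variance of a shield)** *Let $\beta_t\equiv\beta<1$, $\eta_t>0$ and $\langle e,x_0\rangle<P$, and write $\sigma^2=\sup_t\mathbb E\|g_t+ce\|_2^2$. Every conditionally unbiased oracle for (2) that keeps $\langle e,x_t\rangle$ constant almost surely has $\sigma^2\ge c^2(1+\beta)/(1-\beta)$. The oracle (3) has $\sigma^2\le4b^2/(1-\beta)$.*

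**Corollary 7 (Stochastic diagonal Muon)** *Theorem 4 holds for Muon on $F(W)=c\,|W_{11}+W_{22}-P|$, with a diagonal oracle and with $x_t$ the first two diagonal entries of $W_t$.*

## 4. What Remains Open

We have not revisited the deterministic propositions of Yu et al. (2026), which are independent of their two theorems. Our proofs also leave their question about coupled momentum unanswered. Theorem 4 allows $1-\beta_t=\Theta(\eta_t)$, but its oracle depends on the past, and its variance grows as $\eta_t\to0$. For exact subgradients and $\beta_t=1-\tau\eta_t$, Lai et al. (2026) prove asymptotic convergence under boundedness and regularity assumptions.

**Open Problem 8 (after Yu et al., 2026)** *Does Signum with $1-\beta_t=\Theta(\eta_t)$ have an explicit finite-time bound on the Goldstein gap when the oracle variance is uniformly bounded?*

## Appendix A. Proofs for Constrained Problems

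**Proof of Theorem 1.** Every gradient is $(1,-a)$, so every $m_t$ is a nonnegative multiple of $(1,-a)$. A step from the origin therefore lands at $(-\lambda,\lambda)$ for some $\lambda\ge0$. The squared distance from this point to $(u,v)\in\mathcal X$ is

$$2\lambda^2+2\lambda(u-v)+u^2+v^2.$$

Since $u\ge v$, the origin is the unique minimizer. Hence $x_t=(0,0)$ for all $t$. Signum pays $0$ in each round, while the point $(2,2)\in\mathcal X$ pays $-2(a-1)$. □

**Proof of Proposition 2.** Some vertex of the smallest box containing $\mathcal X$ lies outside $\mathcal X$, since otherwise convexity would make $\mathcal X$ equal to that box. Signum commutes with translations and coordinate reflections. We may thus assume that this vertex is $0$, that $\mathcal X\subset[0,\infty)^d$, and that each coordinate vanishes somewhere on $\mathcal X$.

Let $\mathbf 1=(1,\dots,1)$, and let $x_0$ minimize $\langle\mathbf 1,x\rangle$ over $\mathcal X$. For $x\in\mathcal X$ and $\lambda\ge0$,

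$$\|x-(x_0-\lambda\mathbf 1)\|_2^2\ \ge\ \|x-x_0\|_2^2+\|\lambda\mathbf 1\|_2^2,$$

so $x_0-\lambda\mathbf 1$ projects to $x_0$. Hence Signum stays at $x_0$ for every repeated linear loss with positive coefficients.

Since $x_0\ne0$, it has a positive coordinate, say the $i$-th. Choose $y\in\mathcal X$ with $y^{(i)}=0$, and put $\ell(x)=\langle\mathbf 1,x\rangle+Kx^{(i)}$. For large $K$, the number $\gamma=\ell(x_0)-\ell(y)$ is positive, and $\operatorname{Regret}_T\ge\gamma T$. □

**Proof of Corollary 3.** This is the reduction of Parshakova et al. (2026). A reduced singular value decomposition of a diagonal matrix is obtained by dropping its zero diagonal entries and moving the signs of the others into $U$. Its polar factor is therefore its entrywise sign. The map $(u,v)\mapsto\operatorname{Diag}(u,v,0,\dots,0)$ is a linear isometry, so it also respects projection. It thus carries the Signum iterates to the Muon iterates. □

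## Appendix B. Proofs for the Stochastic Shield

**Proof of Theorem 4.** Put $f'(x)=c\operatorname{sign}(\langle e,x\rangle-P)\,e\in\partial f(x)$. Let $z_t=f'(x_t)\pm bh$ with a fair sign, and define $g_t$ by (3). All signs and coins are independent. Since $\mathbb E I_t=1-\beta_t$,

$$\mathbb E[g_t\mid\mathcal F_t]=\mathbb E[z_t\mid\mathcal F_t]=f'(x_t).$$

Substituting (3) into (1) gives

$$m_{t+1}=m_t+I_t(z_t-m_t)\in\{m_t,z_t\}.$$

Let $S=\{0,\,-ce+bh,\,-ce-bh\}$. Because $b>c$, these three vectors have signs $0$, $h$ and $-h$, all orthogonal to $e$. Suppose that $m_t\in S$ and $\langle e,x_t\rangle<P$, as is true at $t=0$. Then $z_t\in S$, so $m_{t+1}\in S$, so $\langle e,x_{t+1}\rangle=\langle e,x_t\rangle$. By induction, $\langle e,x_t\rangle$ is constant.

The other claims follow directly. Step $t$ has length at most $\sqrt2\,\eta_t$. The vector $g_t$ is either $m_t$ or $(z_t-\beta_tm_t)/(1-\beta_t)$, and the elements of $S$ have norm at most $\sqrt{2(b^2+c^2)}$, which gives the bound on $\|g_t\|_2$. Finally, if $P-\langle e,x_0\rangle>2\delta$ and $\|y-x_t\|_\infty\le\delta$, then $\langle e,y\rangle<P$ and $\partial f(y)=\{-ce\}$. Thus $G_\delta(x_t)=\sqrt2\,c$. □

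**Proof of Proposition 6.** If $\langle e,x_t\rangle$ is constant, the errors $\zeta_t=g_t+ce$ are martingale differences. We may assume $\sigma<\infty$. By (1),

$$m_t+c(1-\beta^t)e=(1-\beta)\sum_{i<t}\beta^{t-1-i}\zeta_i .$$

Since the stepsizes are positive, $\langle e,\operatorname{sign}(m_t)\rangle=0$, so $m_t$ has a nonnegative coordinate. The left side therefore has norm at least $c(1-\beta^t)$. By orthogonality of martingale differences, the right side has second moment at most $\sigma^2(1-\beta)/(1+\beta)$. Letting $t\to\infty$ proves the lower bound.

For the oracle (3), the conditional mean $-ce$ minimizes the conditional mean square deviation, so

$$\mathbb E\big[\|g_t+ce\|_2^2\mid\mathcal F_t\big]\le\mathbb E\big[\|g_t-m_t\|_2^2\mid\mathcal F_t\big]=\frac{\mathbb E\big[\|z_t-m_t\|_2^2\mid\mathcal F_t\big]}{1-\beta}.$$

The numerator equals $2(b^2+c^2)<4b^2$ if $m_t=0$, and it equals $4b^2$ otherwise. □

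**Proof of Corollary 7.** Place the two coordinates of $g_t$ in the first two diagonal entries of an otherwise zero matrix. This gives a conditionally unbiased oracle for $F$. The momentum stays diagonal, so its polar factor is its entrywise sign, as in Corollary 3. The first two diagonal entries of $W_t$ therefore follow (1), and the other entries never change. The subgradients of $F$ are the diagonal embeddings of those of $f$. Hence the Goldstein gap, taken with entrywise neighborhoods and Frobenius distance, is the same as in Theorem 4. □
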